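# Efficiency limit of quantum state estimation with a given number of measurement outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu showed that the covariant measurement, which has a continuum of outcomes, is the most efficient nonadaptive measurement for quantum state estimation. We study the efficiency limit when only $m$ outcomes are available. For mixtures of a projector state of rank $r\ge2$ with white noise, we bound the average mean-square error of every $m$-outcome measurement in every dimension $d$. For each fixed redundancy $m/d^2>1$, an explicit measurement attains the bound to leading order as $d\to\infty$. This gives the exact tradeoff curve between Scott's limit for minimal measurements and Zhu's covariant limit, for the Hilbert-Schmidt metric and all monotone Riemannian metrics. For pure states we determine the required number of outcomes up to a constant factor in high dimensions, and we show that approaching the covariant limit takes exponentially many outcomes.

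## I. Introduction

An *informationally complete* (IC) measurement on a $d$-level system needs at least $d^2$ outcomes. Additional outcomes can reduce the estimation error, provided that the reconstruction exploits them. Zhu [1] quantified this gain through the *best linear unbiased estimator* (BLUE), whose error matrix equals the Cramér-Rao bound. He proved that the covariant measurement minimizes the average weighted mean-square error (WMSE) for every unitarily invariant distance. He then evaluated this limit for the states

$$\rho_r(s)=\frac sr P+\frac{1-s}{d},\tag{1}$$

where $P$ is a projector of rank $r$. At $s=1$, the scaled mean-square error (MSE) in the Hilbert-Schmidt distance is

$$\mathcal E_{\rm cov}=d^2+2d-1-\frac{d^2+1}{r}.\tag{2}$$

At the other extreme, Scott [2] proved that measurements with $d^2$ outcomes satisfy

$$\overline{\mathcal E(\rho)}\ge d^2+d-1-\operatorname{tr}(\rho^2).\tag{3}$$

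Here and below, an overline denotes the average over unitarily equivalent states. What is the limit for a given number of outcomes between these extremes, and which measurements reach it?

To our knowledge, this question has remained open. The bounds for general measurement frames in Refs. [3,4] concern the canonical reconstruction, which obeys Eq. (3) however many outcomes there are. Aubrun and Lancien [5] approximated the covariant measurement with $O(d^2)$ outcomes, but in the distinguishability norm. Zhou and Chen [6] showed that 3-designs are optimal up to constant factors for several low-rank models. References [7,8] count the outcomes or bases needed when the state is known to be pure. Here, as in Ref. [1], all $d^2-1$ parameters are unknown.

In this paper we answer the question to leading order in $d$ for the states (1) with $r\ge2$. The smallest average MSE with $\alpha d^2$ outcomes is $[\kappa_{r,s}(\alpha)+o(1)]d^2$, where $\kappa_{r,s}$ is given by a scalar equation. Equation (3) and the leading term of Eq. (2) are the endpoints of this curve. Our lower bound holds in every dimension and assumes nothing about the ranks, weights, or overlaps of the outcomes. For $r=1$ we prove a different bound, which is sharp to leading order for pure states at large $\alpha$.

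The scalar equation is familiar from effective-medium theory [9] and free probability [10]. Formulas of this kind describe particular frames under independent fading or erasures [11–13], and optimality over all frames was conjectured for erasures in Ref. [12]. The main task here is to prove optimality when the weights are Born probabilities, which can be strongly correlated. We show that these correlations cannot help, because inverse probabilities are superharmonic functions when $r\ge2$.

Section II introduces the framework and the function $\kappa_{r,s}$. Section III proves the lower bound, and Sec. IV constructs measurements that attain it. Section V treats pure states, and Sec. VI is a summary.

## II. Optimal state reconstruction and the efficiency function

### A. Best linear unbiased estimator

We identify Hermitian operators with vectors in $\mathbb R^{d^2}$ through the Hilbert-Schmidt inner product, and write $\operatorname{Tr}$ for the trace on this space. Given an IC measurement with nonzero outcomes $\Pi_1,\dots,\Pi_m$, set

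$$w_\xi=\operatorname{tr}\Pi_\xi,\qquad p_\xi=\operatorname{tr}(\rho\Pi_\xi),\qquad y_\xi=dp_\xi/w_\xi .$$

Let $v_\xi$ be the vector representing $\sqrt{d/w_\xi}\,\Pi_\xi$. The frame superoperators at $\rho$ and at the completely mixed state are

$$\mathcal F(\rho)=\sum_\xi\frac{v_\xi v_\xi^{T}}{y_\xi},\qquad \mathcal F_0=\sum_\xi v_\xi v_\xi^{T}.$$

The scaled MSE matrix $\mathcal C(\rho)$ of the BLUE is the inverse of the compression of $\mathcal F(\rho)$ to traceless operators. According to Ref. [1],

$$\mathcal C(\rho)=\mathcal F(\rho)^{-1}-|\rho\rangle\!\rangle\langle\!\langle\rho|,\qquad \mathcal F(\rho)^{-1}|1\rangle\!\rangle=|\rho\rangle\!\rangle,\tag{4}$$

where $|A\rangle\!\rangle$ is the vector representing $A$. The scaled MSE is $\mathcal E=\operatorname{Tr}\mathcal C$, and the scaled WMSE is $\mathcal E_{\mathcal W}=\operatorname{Tr}(\mathcal{WC})$.

We often use the least-squares identity

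$$u^T\mathcal F^{-1}u=\min\Bigl\{\sum_\xi y_\xi b_\xi^2:\ \sum_\xi b_\xi v_\xi=u\Bigr\}.\tag{5}$$

It shows that $\mathcal F^{-1}$ is increasing, homogeneous, and concave in the weights $y_\xi$ in the matrix order. The same then holds for its dependence on $\rho$, which need not be normalized.

For rank-deficient $\rho$, all $p_\xi$ are positive almost everywhere on the unitary orbit, and $\mathcal F^{-1}\le d\mathcal F_0^{-1}$. The average MSE is therefore well defined and continuous at $s=1$. As in Ref. [1], these boundary values refer to unbiased reconstruction without the positivity constraint.

### B. The efficiency function

Let $z$ be a standard complex Gaussian vector in $\mathbb C^r$, so that $\mathrm E|z|^2=r$. For $0<s\le1$ put

$$y=1-s+\frac sr|z|^2 .$$

Given $\alpha>1$, define $q>0$ and the *efficiency function* $\kappa=\kappa_{r,s}(\alpha)$ by

$$\mathrm E\frac{q}{q+y}=\frac1\alpha,\qquad \kappa=(\alpha-1)q.\tag{6}$$

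The solution is unique and continuous in $\alpha$ and $s$. We can also write $\kappa=[\mathrm E(q+y)^{-1}]^{-1}-q$, which increases strictly with $q$ by the Cauchy-Schwarz inequality. Thus $\kappa$ decreases from $1$ to $1/\mathrm E(y^{-1})$ as $\alpha$ runs from $1$ to $\infty$. At $s=1$ the latter value is $1-1/r$.

The lower bound relies on one property of the distribution of $y$. Set $x=q/(q+y)$, $a=1/\alpha$, and

$$K(x)=\begin{pmatrix}1&1-x/a\\ 1-x/a&(1-x)^2-\vartheta x(1-x)\end{pmatrix},\qquad \vartheta=\frac{\mathrm E(1-x)^2}{\mathrm E[x(1-x)]}.\tag{7}$$

Since $\mathrm Ex=a$, we have $\mathrm EK(x)=\operatorname{diag}(1,0)$. The following lemma is proved in Appendix A.

**Lemma 1.** *For $0<s<1$, the matrix $M(t)=\mathrm E[K(x)\mathbf 1_{x\le t}]$ is positive semidefinite for every $t$.*

## III. Limitation of measurements with a given number of outcomes

### A. Frames with correlated weights

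We first prove an inequality in which the frame and the vectors that generate its weights are unrelated.

**Lemma 2.** *Suppose $v_1,\dots,v_m$ span $\mathbb R^n$ with $m>n$, and $\psi_1,\dots,\psi_m$ are unit vectors in $\mathbb C^d$. Let $r\ge2$ and $0<s<1$, and let $Z$ be a $d\times r$ matrix of independent standard complex Gaussian entries. Define*

$$y_\xi=1-s+\frac sr|Z^\dagger\psi_\xi|^2,\qquad F_0=\sum_\xi v_\xi v_\xi^T,\qquad G=\mathrm E\Bigl[\Bigl(\sum_\xi\frac{v_\xi v_\xi^T}{y_\xi}\Bigr)^{-1}\Bigr].$$

*Then*

$$\operatorname{Tr}(G^{-1}F_0^{-1})\le\frac{n}{\kappa_{r,s}(m/n)}.\tag{8}$$

*Proof.* Take $\alpha=m/n$ in Eqs. (6) and (7), and put

$$c_\xi=\frac q{y_\xi},\qquad R=\Bigl(\sum_\xi c_\xi v_\xi v_\xi^T\Bigr)^{-1},\qquad\theta_\xi=\mathrm E(c_\xi Rv_\xi).$$

The $c_\xi$ are bounded and $R\le q^{-1}(\max_\xi y_\xi)F_0^{-1}$, so all expectations below exist. Note that $\mathrm ER=G/q$ and that $\sum_\xi\theta_\xi v_\xi^T$ is the identity.

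Fix an index $\xi$ and a vector $u\in\mathbb R^n$. Write $v=v_\xi$ and $H=\sum_{\zeta\ne\xi}c_\zeta v_\zeta v_\zeta^T$. For $c>0$, define a symmetric $2\times2$ matrix $N(c,H)$ by its quadratic form on $b\in\mathbb R^2$:

$$b^TN(c,H)b=e^T(H+cvv^T)^{-1}e-(1+c)b_2^2,\qquad e=b_1(u-v)+b_2(1+c)v.\tag{9}$$

This matrix has two monotonicity properties. First, it decreases with $c$ when $H$ is fixed, since

$$\frac{\partial}{\partial c}\,b^TNb=-\bigl[e^T(H+cvv^T)^{-1}v-b_2\bigr]^2.\tag{10}$$

Second, its conditional mean at fixed $c$ increases with $|z|$, where $z=Z^\dagger\psi_\xi$. To see this, write

$$Z^\dagger\psi_\zeta=\langle\psi_\xi|\psi_\zeta\rangle z+z'_\zeta .$$

The family $(z'_\zeta)$ is independent of $z$, and we hold it fixed. On $\mathbb C^r=\mathbb R^{2r}$ with $r\ge2$, we have for $\eta>0$

$$\Delta\frac1{\eta+|z|^2}=\frac{8|z|^2-4r(\eta+|z|^2)}{(\eta+|z|^2)^3}\le0.\tag{11}$$

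Translations and multiplication of $z$ by a complex scalar preserve this sign. Hence every $c_\zeta$ is superharmonic in $z$. It follows that

$$e^T(H+cvv^T)^{-1}e=\max_{X\in\mathbb R^n}\Bigl\{2e^TX-c(v^TX)^2-\sum_{\zeta\ne\xi}c_\zeta(v_\zeta^TX)^2\Bigr\}$$

is a continuous maximum of subharmonic functions of $z$, and so is subharmonic. Its spherical means increase with the radius. Averaging over the $z'_\zeta$ proves the second property.

Now let $x=q/(q+y_\xi)$, so that $c_\xi=x/(1-x)$. This variable decreases with $|z|$ and ranges over $(0,x_1]$, where $x_1=q/(q+1-s)<1$. The two properties together show that

$$\bar N(t)=\mathrm E[N(c_\xi,H)\mid x=t]$$

is nonincreasing in $t$ in the matrix order. Integration by parts and Lemma 1 give

$$\mathrm E\operatorname{tr}[K(x)N(c_\xi,H)]=\bar N_{11}(x_1)-\int_0^{x_1}\operatorname{tr}[M(t)\,\mathrm d\bar N(t)]\ge0.\tag{12}$$

Here we used $M(x_1)=\operatorname{diag}(1,0)$ and $\bar N_{11}\ge0$. The boundary term at $t=0$ vanishes because $\bar N(t)=O(1/t)$, whereas $M(t)$ is exponentially small in $1/t$.

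With $c=c_\xi$, the entries of $K$ satisfy

$$(1+c)K_{12}=1-(\alpha-1)c,\qquad(1+c)^2K_{22}=1-\vartheta c,\qquad(1+c)K_{22}=1-x-\vartheta x .$$

Therefore Eq. (12) reads

$$\frac{u^TGu}{q}-2(\alpha-1)u^T\theta_\xi+[2(\alpha-1)-\vartheta]\,v_\xi^T\theta_\xi\ge1-a-\vartheta a .$$

Choosing $u=(\alpha-1)qG^{-1}\theta_\xi$ yields

$$(\alpha-1)^2q\,\theta_\xi^TG^{-1}\theta_\xi\le[2(\alpha-1)-\vartheta]\,v_\xi^T\theta_\xi-1+a+\vartheta a .$$

We sum over $\xi$, using $\sum_\xi v_\xi^T\theta_\xi=n=ma$. The right sides add up to $(\alpha-1)n$, so

$$\sum_\xi\theta_\xi^TG^{-1}\theta_\xi\le n/\kappa .$$

Finally, Eq. (5) with unit weights and $b_\xi=\theta_\xi^Tu$ gives $F_0^{-1}\le\sum_\xi\theta_\xi\theta_\xi^T$. This proves Eq. (8). ∎

### B. Lower bound for the mean-square error

**Theorem 1.** *Let $m>d^2$, $2\le r\le d$, $0<s\le1$, and $\kappa=\kappa_{r,s}(m/d^2)$. Let $\rho$ be $\rho_r(s)$ or any state majorized by it. Every IC measurement with at most $m$ outcomes satisfies*

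$$\overline{\mathcal E(\rho)}\ \ge\ \frac{(d+1)(d^2-1)^2\,\kappa}{d\,(d^2-\kappa)}+\frac1d-\operatorname{tr}(\rho^2).\tag{13}$$

In particular, the bound with $s=1$ applies to every state whose largest eigenvalue is at most $1/r$.

*Proof.* By continuity we may assume $s<1$ when treating $\rho_r(s)$. We may also assume exactly $m$ outcomes, since splitting an outcome into proportional parts leaves $\mathcal F$ unchanged. Let $\mathcal G=\overline{\mathcal F(\rho)^{-1}}$. We claim that

$$\operatorname{Tr}(\mathcal G^{-1}\mathcal F_0^{-1})\le d^2/\kappa.\tag{14}$$

By the concavity in Eq. (5), each of the following replacements can only decrease $\mathcal G$.

1. Replace $\rho$ by $\rho_r(s)$. A state majorized by $\rho_r(s)$ is a mixture of its unitary conjugates.
2. Replace the random conjugate of $\rho_r(s)$ by
$$\tilde\rho=\frac{s}{rd}ZZ^\dagger+\frac{1-s}d.\tag{15}$$
The projector $P$ onto the range of $Z$ is uniformly distributed, and $\mathrm E(ZZ^\dagger\mid P)=dP$.
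3. Keep the $v_\xi$ fixed, and replace each weight $y_\xi$ by $d\langle\psi_\xi|\tilde\rho|\psi_\xi\rangle$. Here $\psi_\xi$ is an eigenvector of $\Pi_\xi/w_\xi$, drawn independently of $Z$ with probability equal to its eigenvalue.

Thus $\mathcal G$ dominates a mixture of matrices $G$ of the form in Lemma 2. Equation (14) follows because matrix inversion is decreasing and convex.

The vector $|1\rangle\!\rangle$ is an eigenvector of $\mathcal F_0$ with eigenvalue $d$. By Eq. (4), it is also an eigenvector of $\mathcal G$ with eigenvalue $1/d$. Let primes denote restrictions to traceless operators. Since $\operatorname{tr}\Pi_\xi^2\le w_\xi^2$ and $\sum_\xi w_\xi=d$,

$$\operatorname{Tr}\mathcal F_0'\le d^2-d,\qquad\operatorname{Tr}(\mathcal G'^{-1}\mathcal F_0'^{-1})\le d^2/\kappa-1 .$$

The arithmetic-geometric mean inequality, applied to the eigenvalues of each of the three matrices, gives

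$$\operatorname{Tr}\mathcal G'\cdot\operatorname{Tr}\mathcal F_0'\cdot\operatorname{Tr}(\mathcal G'^{-1}\mathcal F_0'^{-1})\ge(d^2-1)^3 .$$

Now use $\overline{\mathcal E(\rho)}=\operatorname{Tr}\mathcal G'+1/d-\operatorname{tr}(\rho^2)$. ∎

### C. Comparison with minimal, mutually unbiased, and covariant measurements

At $\kappa=1$, Eq. (13) is exactly Scott's bound (3). Expanding Eq. (6) in $1/q$ gives

$$\kappa=1-\frac{s^2}r(\alpha-1)+O\bigl((\alpha-1)^2\bigr).$$

For $m=d^2+d$ and fixed $r$, the bound is thus $d^2+d-ds^2/r+O(1)$. A complete set of mutually unbiased bases has the MSE $(d+1)[d-\operatorname{tr}(\rho^2)]$ [1,14], which has the same expansion. Such a set is therefore optimal up to an additive constant among *all* measurements with that many outcomes.

For $s=1$ and fixed $r$ and $\alpha$, Eq. (13) exceeds the covariant limit (2) by a term of order $d^2$. As $\alpha\to\infty$ it reproduces the leading term of Eq. (2), though not the term of order $d$.

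## IV. Optimal measurements in high dimensions

### A. An explicit measurement

Fix $\alpha>1$. Let $p$ be the largest prime with $p\equiv2\pmod3$ and $p^2+d\le\alpha d^2$. By the prime number theorem for arithmetic progressions, $p\sim\sqrt\alpha\,d$, so $p>d$ for large $d$. For $k,l\in\mathbb Z_p$ define

$$|\psi_{kl}\rangle=\frac1{\sqrt d}\sum_{j=1}^d e^{2\pi i(kj^6+lj^3)/p}|j\rangle .$$

Our measurement has the $p^2+d$ outcomes

$$\frac{d^2}{(d+1)p^2}|\psi_{kl}\rangle\langle\psi_{kl}|,\qquad\frac1{d+1}|j\rangle\langle j|.\tag{16}$$

It is a weighted 2-design of the type studied in Refs. [14,15]. The vectors are those of the standard mutually unbiased bases in dimension $p$, restricted to the coordinates $j^3$. This choice of coordinates keeps all overlaps small, which is essential in the proof of the next lemma (Appendix B).

**Lemma 3.** *For fixed $r\ge1$ and $0<s\le1$, the measurement (16) satisfies*

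$$\limsup_{d\to\infty}d^{-2}\,\overline{\mathcal E(\rho_r(s))}\le\kappa_{r,s}(\alpha).$$

### B. The efficiency limit

In an eigenbasis of $\rho$, a monotone Riemannian metric has the form $\sum_{jk}W_{jk}|\mathrm d\rho_{jk}|^2$. With the normalization of Ref. [1], the weights obey

$$0<W_{jk}\le\frac1{4\min(\lambda_j,\lambda_k)},$$

with equality when the eigenvalues $\lambda_j$ and $\lambda_k$ coincide [16]. The Bures and quantum Chernoff metrics are examples.

**Theorem 2.** *Fix $\alpha>1$, $r\ge2$, and $0<s\le1$. With infima taken over all IC measurements having at most $\alpha d^2$ outcomes,*

$$\lim_{d\to\infty}\frac{\inf\overline{\mathcal E(\rho_r(s))}}{d^2}=\kappa_{r,s}(\alpha).\tag{17}$$

*If $s<1$, then for every monotone Riemannian metric*

$$\lim_{d\to\infty}\frac{\inf\overline{\mathcal E_{\mathcal W}(\rho_r(s))}}{d^3}=\frac{\kappa_{r,s}(\alpha)}{4(1-s)}.\tag{18}$$

*The measurement (16), which does not depend on $r$, $s$, or the metric, attains all these limits.*

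*Proof.* Equation (17) follows from Theorem 1 and Lemma 3.

For Eq. (18), let $\mathcal Q$ be the projection $X\mapsto(1-P)X(1-P)$ and $\mathbf I$ the identity superoperator. Then

$$\mathcal Q\le\frac{4(1-s)}d\,\mathcal W\le\mathbf I .$$

It remains to show that $\mathbf I-\mathcal Q$ carries a vanishing fraction of the error, uniformly over measurements.

Let $T_\xi$ be the operator represented by $\mathcal F_0^{-1}v_\xi$. Equation (5) gives $\mathcal C\le\mathcal F^{-1}\le\sum_\xi y_\xi|T_\xi\rangle\!\rangle\langle\!\langle T_\xi|$, so

$$\operatorname{Tr}[(\mathbf I-\mathcal Q)\mathcal C]\le2\sum_\xi y_\xi\operatorname{tr}(PT_\xi^2).$$

For any state $\sigma$ and $A\ge0$, we have $\overline{[\operatorname{tr}(\sigma A)]^2}\le2(\operatorname{tr}A)^2/d^2$. For pure states this follows from the second Haar moment, and it extends to mixed states by convexity. Apply it to $\rho$ and $P/r$, and use the Cauchy-Schwarz inequality. Since $y_\xi\ge1-s$,

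$$\overline{\operatorname{Tr}[(\mathbf I-\mathcal Q)\mathcal C]}\le\frac{4r}d\operatorname{Tr}\mathcal F_0^{-1}\le\frac{4r}{(1-s)d}\bigl(\overline{\mathcal E}+1\bigr).$$

This proves Eq. (18). ∎

For example, $\kappa_{2,1}(2)\approx0.78$ and $\kappa_{2,1}(10)\approx0.59$, compared with $1$ for minimal measurements and $1/2$ for the covariant measurement.

The approach to the covariant limit follows from

$$\frac1\alpha=q\,\mathrm E\frac1y-q^2\,\mathrm E\frac1{y(q+y)}.$$

Take $s=1$ and $q\to0$. The last expectation tends to $r^2/[(r-1)(r-2)]$ for $r\ge3$ and is asymptotic to $4\ln(1/q)$ for $r=2$. Hence

$$\frac{\kappa_{r,1}(\alpha)}{1-1/r}-1\sim\begin{cases}1/[(r-2)\alpha],&r\ge3,\\ (\ln\alpha)/\alpha,&r=2.\end{cases}$$

Suppose we want to come within a factor $1+\epsilon$ of the covariant MSE, with $d\to\infty$ and then $\epsilon\to0$. The necessary and sufficient number of outcomes is asymptotically $d^2/[(r-2)\epsilon]$ for $r\ge3$ and $d^2\ln(1/\epsilon)/\epsilon$ for $r=2$.

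## V. Tomographic efficiency at pure states

Equation (11) fails for $r=1$, and we do not know whether Eq. (17) extends to this case. A weaker bound follows from the fact that the statistical leverage of each outcome is at most one. Leverages have been used for lower bounds in classical least-squares estimation [17].

**Theorem 3.** *For every IC measurement with $m$ outcomes in dimension $d\ge2$, the scaled MSE averaged over pure states satisfies*

$$\overline{\mathcal E}\ge2(d-1)+\frac{(d-1)^2}\Lambda,\tag{19}$$

*where $\Lambda>1$ solves $\Lambda-\ln\Lambda=\frac32+\ln[m/(d-1)^2]$.*

*Proof.* Split the traceless operators into the tangent space of the pure states at $|\phi\rangle\langle\phi|$ and its orthogonal complement. Their dimensions are $2(d-1)$ and $n=(d-1)^2$. If $A_1$ and $A_2$ are the corresponding diagonal blocks of $\mathcal F$, then

$$\mathcal E\ge\operatorname{Tr}A_1^{-1}+\operatorname{Tr}A_2^{-1}.$$

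The tangent component of $\Pi_\xi$ has squared norm

$$2(\langle\phi|\Pi_\xi^2|\phi\rangle-p_\xi^2)\le2p_\xi(w_\xi-p_\xi).$$

So $\operatorname{Tr}A_1\le2(d-1)$, as in the Gill-Massar inequality [18], and $\operatorname{Tr}A_1^{-1}\ge2(d-1)$.

Write $A_2=\sum_\xi u_\xi u_\xi^T$, where $u_\xi$ is the component of $\Pi_\xi/\sqrt{p_\xi}$ in the complement. The traceless part of $\Pi_\xi$ has squared norm at most $w_\xi^2(1-1/d)$. Therefore

$$|u_\xi|^2\le t_\xi/\eta_\xi,\qquad t_\xi=nw_\xi/d,\qquad\eta_\xi=(d-1)p_\xi/w_\xi .$$

The leverages $\ell_\xi=u_\xi^TA_2^{-1}u_\xi$ lie in $[0,1]$ and sum to $n$. Thus

$$\operatorname{Tr}A_2^{-1}=\sum_\xi|A_2^{-1}u_\xi|^2\ge\sum_\xi\frac{\ell_\xi^2\eta_\xi}{t_\xi}\ge\frac{2n}\Lambda-\sum_\xi\omega(\eta_\xi,t_\xi),$$

where $\omega(\eta,t)=\max_{0\le\ell\le1}(2\ell/\Lambda-\ell^2\eta/t)$. This function is convex and decreasing in $\eta$, and concave in $t$.

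For a rank-one outcome, $\eta_\xi$ has density $[1-\eta/(d-1)]^{d-2}\le1$ on $[0,d-1]$. Hence

$$\overline{\omega(\eta_\xi,t_\xi)}\le\int_0^1\omega(\eta,t_\xi)\,\mathrm d\eta .$$

Convexity in $\eta$ extends this bound to outcomes of any rank. Since $\sum_\xi t_\xi=n$, concavity in $t$ gives

$$\sum_\xi\overline{\omega(\eta_\xi,t_\xi)}\le m\int_0^1\omega(\eta,n/m)\,\mathrm d\eta=\frac n{\Lambda^2}\Bigl(\frac32+\ln\frac{m\Lambda}n\Bigr)=\frac n\Lambda .$$

So $\overline{\operatorname{Tr}A_2^{-1}}\ge n/\Lambda$, as required. ∎

The first term of Eq. (19) is the covariant MSE, so the theorem strictly improves the pure-state bound of Ref. [1] for every finite $m$. Coming within a factor $1+\epsilon$ of that value, with $0<\epsilon\le(d-1)/2$, requires

$$m\ge2\epsilon(d-1)\exp\Bigl(\frac{d-1}{2\epsilon}-\frac32\Bigr).$$

The covariant measurement gains a factor $(d+2)/2$ over Scott's limit at pure states [1]. With polynomially many outcomes, the gain is at most $O(\ln d)$.

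Lemma 3 shows that Theorem 3 is nearly sharp. For $r=s=1$, Eq. (6) gives $1/\kappa=\ln(1/q)-\gamma_{\rm E}+o(1)$ as $\alpha\to\infty$, where $\gamma_{\rm E}$ is Euler's constant. In high dimensions, the smallest redundancy achieving the MSE $d^2/\Lambda$ therefore satisfies

$$\frac{e^{\Lambda-3/2}}\Lambda\le\alpha\le[1+o(1)]\frac{e^{\Lambda+\gamma_{\rm E}}}\Lambda\qquad(\Lambda\to\infty).$$

The ratio of the two sides tends to $e^{3/2+\gamma_{\rm E}}<8$.

## VI. Summary

We have refined the covariant efficiency limit into a limit that depends on the number of outcomes. For noisy projector states of rank at least two, the limit is exact in high dimensions at every redundancy. A single explicit measurement attains it for the MSE and for all monotone Riemannian metrics. For pure states, the gain from overcompleteness is only logarithmic in the redundancy. The exact curve for $r=1$ and for general spectra remains open.

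## Appendix A: Proof of Lemma 1

Let $B(t)=\Pr(x\le t)$. For $0<t<x_1$, the event $x\le t$ means

$$|z|^2\ge\gamma(t)=\frac{\beta(1-t/x_1)}t,\qquad\beta=\frac{rq}s .$$

Therefore $B=e^{-\gamma}\sum_{j=0}^{r-1}\gamma^j/j!$, and

$$g(t):=\frac{B(t)}{B'(t)}=\frac{t^2}\beta\sum_{j=0}^{r-1}\frac{(r-1)!}{(r-1-j)!}\,\gamma(t)^{-j}.$$

This is a power series in $t$ with nonnegative coefficients, so $g''\ge0$ on $(0,x_1)$.

We next show that

$$h(t)=\mathrm E(t-x\mid x\le t)=\frac1{B(t)}\int_0^tB(t')\,\mathrm dt'$$

is convex. On $(0,x_1)$ we have $h'=1-h/g$, and differentiation gives

$$Bg^2h''=B(hg'+h-g),\qquad(Bg^2h'')'=Bhg''\ge0 .$$

The first expression vanishes as $t\to0$, so $h''\ge0$. On $[x_1,1]$ we have $h(t)=t-a$, whose slope $1$ is at least every earlier slope. Thus $h$ is convex on $(0,1]$.

Since $M_{11}=B>0$, it suffices to show that the Schur complement $S=M_{22}-M_{12}^2/M_{11}$ is nonnegative. Using $M_{12}/M_{11}=K_{12}(t)+h(t)/a$, we find

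$$S'(t)=tB'(t)\,\Omega(t),\qquad\Omega(t)=\frac{\det K(t)}t+\frac{h(t)^2}{a^2t}.$$

The first term of $\Omega$ is affine, because $\det K$ is a quadratic polynomial vanishing at $0$. The second term is convex, because $h$ is convex and nonnegative and $(h,t)\mapsto h^2/t$ is jointly convex.

Moreover $\Omega(1)=0$, since $\det K(1)=-(1-a)^2/a^2$ and $h(1)=1-a$. The set where $\Omega\le0$ is therefore an interval containing $1$. So $S$ is first nondecreasing and then nonincreasing. As $S(0+)=S(1)=0$, we conclude that $S\ge0$. ∎

## Appendix B: Proof of Lemma 3

*Reduction to Gaussian weights.* Since $\rho_r(1)\le\rho_r(s)/s$, Eq. (5) and the continuity of $\kappa$ allow us to assume $s<1$.

Let $\tilde\rho$ be as in Eq. (15), and let $\rho$ be the state (1) built on the range of $Z$. Then $\tilde\rho\ge\mu\rho$, where $\mu=\min\{1,\lambda_{\min}(Z^\dagger Z)/d\}$. The variable $\mu$ is independent of $\rho$, and $\mathrm E\mu\to1$ by the law of large numbers. It therefore suffices to prove

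$$\mathrm E\operatorname{Tr}\mathcal F(\tilde\rho)^{-1}\le[\kappa+o(1)]d^2 .$$

*Geometry of the measurement.* Cubing is a bijection of $\mathbb Z_p$. An unordered pair of residues is determined by its sum and its sum of squares. Orthogonality of characters then shows that the operators (16) sum to the identity and that, for Hermitian $X$,

$$\frac1{p^2}\sum_{k,l}\langle\psi_{kl}|X|\psi_{kl}\rangle^2=\frac1{d^2}\Bigl[(\operatorname{tr}X)^2+\sum_{i\ne j}|X_{ij}|^2\Bigr].$$

Adding the basis outcomes gives $\mathcal F_0=\frac d{d+1}(\mathbf I+|1\rangle\!\rangle\langle\!\langle1|)$.

Weil's bound [19] states that $|\sum_{j\in\mathbb Z_p}e^{2\pi if(j)/p}|\le(\deg f-1)\sqrt p$ for polynomials with $1\le\deg f<p$. Expanding the indicator of $\{1,\dots,d\}$ in characters adds a linear term to $f$ and costs a factor of at most $1+\ln p$. Thus distinct vectors $\psi_\xi,\psi_\zeta$ of the measurement satisfy

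$$|\langle\psi_\xi|\psi_\zeta\rangle|\le\delta:=\frac{5\sqrt p\,(1+\ln p)}d=O\Bigl(\frac{\ln d}{\sqrt d}\Bigr).$$

Let $m=p^2+d$, and consider the $m\times m$ projector of rank $d^2$ with entries

$$L_{\xi\zeta}=v_\xi^T\mathcal F_0^{-1}v_\zeta=\sqrt{w_\xi w_\zeta}\,\bigl[(d+1)|\langle\psi_\xi|\psi_\zeta\rangle|^2-1\bigr].$$

Its off-diagonal entries are $O(d^{-1}\ln^2d)$. All but $d$ of its diagonal entries equal $d^3/[(d+1)p^2]$, which tends to $a=1/\alpha$.

Let $D=\operatorname{diag}(1/y_\xi)$, with the weights of $\tilde\rho$. Its norm is at most $1/(1-s)$. The nonzero eigenvalues of $LDL$ are the eigenvalues of $\mathcal F_0^{-1/2}\mathcal F\mathcal F_0^{-1/2}$. If $\nu_d$ is their mean empirical distribution, then

$$d^{-2}\,\mathrm E\operatorname{Tr}\mathcal F(\tilde\rho)^{-1}\le\frac{d+1}d\int t^{-1}\,\mathrm d\nu_d(t).\tag{B1}$$

*Asymptotic freeness.* We show that $L$ and $D$ are asymptotically free with respect to $m^{-1}\mathrm E\operatorname{tr}$. Since $L$ is a projector, this amounts to

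$$\mathrm E\operatorname{tr}[f_1(D)(L-a)\cdots f_k(D)(L-a)]=o(m)$$

for every $k\ge1$ and all polynomials with $\mathrm Ef_i(1/y)=0$. At a cost of $o(m)$, we may replace $L-a$ by the off-diagonal part of $L$. Call the resulting trace $\Phi$, regarded as a function of the vectors $z_\xi=Z^\dagger\psi_\xi$.

Suppose first that the $z_\xi$ are replaced by independent standard Gaussian vectors $\hat z_\xi$. We then use the usual moment count, as in Refs. [11,13]. A term in the expansion of the trace has nonzero mean only if every index occurs at least twice. There are $O(m^{k/2})$ such terms, each of size $O(d^{-k}\ln^{2k}d)$. So $\mathrm E\Phi(\hat z)=o(m)$.

To restore the correlations, use the Gaussian interpolation formula in real coordinates:

$$\mathrm E\Phi(z)-\mathrm E\Phi(\hat z)=\frac12\int_0^1\sum_{i,j}(\Sigma-\hat\Sigma)_{ij}\,\mathrm E\,\partial_i\partial_j\Phi\bigl(\sqrt t\,z+\sqrt{1-t}\,\hat z\bigr)\,\mathrm dt .$$

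The covariances $\Sigma$ and $\hat\Sigma$ agree within each block $z_\xi$, and differ by at most $\delta$ between different blocks.

For $\xi\ne\zeta$, a mixed derivative of $\Phi$ is a sum of $O(1)$ terms. Each is bounded by a constant times $|A_{\xi\zeta}A'_{\zeta\xi}|$, where $A$ and $A'$ are subproducts of bounded operator norm. By the Cauchy-Schwarz inequality, $\sum_{\xi,\zeta}|A_{\xi\zeta}A'_{\zeta\xi}|=O(m)$. The interpolation error is thus $O(\delta m)=o(m)$, which proves freeness.

*Evaluation of the limit.* The moments of $\nu_d$ converge and the supports are uniformly bounded, so $\nu_d$ converges weakly to a measure $\nu$. Eigenvalue interlacing gives

$$\int t^{-2}\,\mathrm d\nu_d\le\frac m{d^2}\,\mathrm Ey^2=O(1).$$

Hence $\nu(\{0\})=0$ and $\int t^{-1}\mathrm d\nu_d\to\int t^{-1}\mathrm d\nu$. By freeness, $\tau=(1-a)\delta_0+a\nu$ is the free multiplicative convolution of $(1-a)\delta_0+a\delta_1$ with the law $\lambda$ of $1/y$.

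For a probability measure $\sigma\ne\delta_0$ on $[0,\infty)$, let $\chi_\sigma$ be the inverse of the function

$$u\mapsto\int\frac{ut}{1-ut}\,\mathrm d\sigma(t),\qquad u<0 .$$

The $S$-transform $(1+\zeta)\chi_\sigma(\zeta)/\zeta$ is multiplicative under free multiplicative convolution [10]. For the law of the projector it equals $(1+\zeta)/(a+\zeta)$. Thus

$$(a+\zeta)\chi_\tau(\zeta)=(1+\zeta)\chi_\lambda(\zeta)$$

for small negative $\zeta$, and by analyticity on all of $(-a,0)$.

Let $\zeta\downarrow-a$. Then $u=\chi_\tau(\zeta)\to-\infty$, and the left side is

$$a\int\frac{u}{1-ut}\,\mathrm d\nu(t)\longrightarrow-a\int t^{-1}\,\mathrm d\nu(t).$$

The right side tends to $-(1-a)q$, because $\chi_\lambda(-a)=-q$ by Eq. (6). So $\int t^{-1}\mathrm d\nu=(\alpha-1)q=\kappa$. Together with Eq. (B1), this proves the lemma. ∎
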